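# No Symmetric Convex Regularizer Can Remove Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally tuned ridge regression improves with every additional sample when the covariates are isotropic and Gaussian. Nakkiran, Venkat, Kakade and Ma, who proved this, asked how to design regularizers that remove double descent more generally, perhaps using unlabeled data. We show that this is impossible for symmetric convex regularizers, even in well-specified linear regression with homoscedastic Gaussian noise. We construct one isotropic covariate distribution on which every such regularizer has a ground truth whose optimally tuned risk falls almost to zero and then climbs back almost to the risk of predicting zero. We also bound the rebound in fixed dimension. Ridge regression with the population covariance as its penalty loses at most a square root, and no norm penalty achieves a better exponent in all dimensions.

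## 1 Introduction

Unregularized least squares can get worse as the training set grows. Nakkiran et al. (2020) showed that an optimally tuned ridge penalty prevents this for isotropic Gaussian covariates, for every ground truth and every sample size. A penalty adapted to the population covariance does the same for all centered Gaussian covariates. They also found a distribution with heteroscedastic noise on which the tuned ridge risk rises slightly, from below 8.157 to above 8.179.

A counterexample for one penalty leaves open that another penalty would succeed. Indeed, they posed the design of such penalties as an open problem, and proposed building them from statistics of the data. We study the version in which the designer has unlimited unlabeled data:

> *Given the covariate distribution, can one always choose a regularizer whose optimally tuned risk is at least approximately monotonic?*

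**Our Contributions:** Let $\rho_n$ be the optimally tuned excess risk with $n$ samples, divided by the excess risk of the zero predictor.

1. **Double descent for every regularizer:** In every large dimension $d$ there is an isotropic distribution on which each even convex regularizer has a ground truth, a noise level and sample sizes $n<m$ with $\rho_n\le d^{-1/200}$ and $\rho_m\ge 1-d^{-1/200}$ (Theorem 1).
2. **A square-root guarantee:** For every covariate distribution, the covariance-adapted ridge penalty satisfies $\rho_m\le\sqrt{d\rho_n}$ for all $m\ge n$ (Theorem 2). So the dimension in Theorem 1 has to grow.
3. **Optimality of the square root:** In dimension $d\ge4$, no choice of norm or squared norm guarantees $\rho_m\le C\rho_n^\alpha$ with $\alpha>\frac{d-1}{2d-4}$ (Theorem 3). In particular, monotonicity up to a constant factor already fails in $\mathbb R^4$.

Three comments clarify the scope of these results.

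**Order of quantifiers.** The distribution is fixed first, then the regularizer, then the ground truth and noise level. The penalty strength is tuned last, separately at each sample size and with knowledge of the truth. This negates the problem-specific form of monotonicity studied by Nakkiran et al.

**Tuning on the instance.** The lower bounds at sample size $m$ hold even if the oracle picks the penalty strength after seeing the training set.

**Worst case vs typical case.** Our distributions are Gaussian mixtures with many widely separated scales, and the sample sizes are very large. The results rule out distribution-free guarantees. They do not predict large rebounds on typical data.

### 1.1 Related Works

In proportional asymptotics, monotonicity of tuned ridge regression extends well beyond isotropic Gaussian data (Wu and Xu, 2020; Patil and Du, 2023; Patil et al., 2024). These results concern covariates that are linear images of vectors with independent entries. Patil et al. (2022) obtain asymptotic monotonicity for general procedures by subsampling and cross-validation.

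The closest negative results are the ridge counterexample above and the examples of Loog et al. (2019), which treat empirical risk minimizers and a prescribed ridge schedule. We borrow from the latter the device of a rare, distant sample point. For ridgeless regression, Holzmüller (2021) proves that a peak is universal, and Chen et al. (2021) design multiple peaks in the model size. Huang et al. (2026) and Moisescu-Pareja and Dohmatob (2026) obtain multiple ridgeless peaks from heterogeneous Gaussian designs, the latter using separated scales as we do. Each of these works fixes the learning rule in advance.

Bellec (2018) and Celentano and Montanari (2022) prove lower bounds for general convex penalties at a given sample size. To exhibit double descent we must also force an arbitrary penalty to *succeed* at a smaller sample size. Our main geometric tool is the concentration argument in Milman's (1971) proof of Dvoretzky's theorem.

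## 2 Double Descent for Every Regularizer

In this section, we construct a single distribution that defeats all symmetric convex regularizers.

Let $x\sim P$ on $\mathbb R^d$, with $\Sigma=\mathbb E[xx^\top]\succ0$. Let $y=\langle x,\beta^*\rangle+\epsilon$, where $\beta^*\neq0$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. Write $|b|$ for the Euclidean norm and $|b|_M^2=b^\top Mb$. The test risk of $b$ is $\sigma^2+|b-\beta^*|_\Sigma^2$.

A *regularizer* is a convex function $\Omega:\mathbb R^d\to[0,\infty)$ with $\Omega(-b)=\Omega(b)$ that vanishes exactly at the origin. Examples include all norms, all positive definite quadratic forms and the elastic net. Given $n$ i.i.d. samples $(X,\vec y)$, define
$$\hat\beta_{n,\lambda}=\operatorname*{argmin}_b\ |Xb-\vec y|^2+\lambda\Omega(b),$$
$$\rho_n=\inf_{\lambda\ge0}\frac{\mathbb E|\hat\beta_{n,\lambda}-\beta^*|_\Sigma^2}{|\beta^*|_\Sigma^2},\qquad \rho_n^{\rm inst}=\mathbb E\inf_{\lambda\ge0}\frac{|\hat\beta_{n,\lambda}-\beta^*|_\Sigma^2}{|\beta^*|_\Sigma^2}.$$
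Clearly $\rho_n^{\rm inst}\le\rho_n$. In our lower bounds $X$ has rank $d$ almost surely, so the minimizer is unique. By a *mixture* we mean a finite mixture of nondegenerate Gaussians that is symmetric about the origin.

**Theorem 1.** *For every sufficiently large $d$ there is a mixture $P$ on $\mathbb R^d$ with $\Sigma=I_d$ and the following property. For every regularizer $\Omega$ there are $\beta^*$, $0<\sigma\le|\beta^*|/d$ and $d<n<m$ such that*
$$\rho_n\le d^{-1/200}\qquad\text{and}\qquad\rho_m\ge\rho_m^{\rm inst}\ge1-d^{-1/200}.$$

Since $\sigma$ is small, the full test risk rebounds in the same way. Least squares is consistent on $P$, so the risk eventually descends again.

The proof has three parts. We show that every regularizer has one of two shapes, in one of finitely many bases. We defeat each shape with a small limiting model, which we call a gadget. Finally, we place all the gadgets in one distribution, at different sample sizes.

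### 2.1 Gadgets

A *gadget* consists of a matrix $B\succ0$, vectors $z_1,\dots,z_k$, a ground truth $\theta\ne0$, and numbers $\nu,\sigma>0$ and $T>1$. At time $t\in\{1,T\}$, draw independent counts $J_i\sim\mathrm{Poisson}(t\nu)$ and an independent $\zeta\sim\mathcal N(0,I_d)$. Set
$$G=tB+\sum_iJ_iz_iz_i^\top,\qquad \bar b=\theta+\sigma G^{-1/2}\zeta,\qquad b_\lambda=\operatorname*{argmin}_b\ |b-\bar b|_G^2+\lambda\Omega(b).$$
Here $B$ represents frequent samples, the $z_i$ are rare samples, and $\bar b$ is the least-squares estimate. Define
$$\mathrm{early}(\Omega)=\inf_\lambda\frac{\mathbb E_{t=1}|b_\lambda-\theta|^2}{|\theta|^2},\qquad \mathrm{late}(\Omega)=\mathbb E_{t=T}\inf_\lambda\frac{|b_\lambda-\theta|^2}{|\theta|^2}.$$

Put $g=G(\bar b-b_\lambda)$. Since $2g$ is a subgradient of $\lambda\Omega$ at $b_\lambda$,
$$\Omega(c)\le\Omega(b_\lambda)\quad\Longrightarrow\quad\langle g,c-b_\lambda\rangle\le0.\tag{1}$$
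Taking $c=0$ gives
$$\langle g,b_\lambda\rangle\ge0,\qquad |b_\lambda|_G\le|\bar b|_G.\tag{2}$$

**Lemma 1.** *Given finitely many gadgets in $\mathbb R^d$ and $\gamma>0$, there is a mixture $P$ with $\Sigma=I_d$ such that the following holds. For each gadget there are sample sizes $d<n<m$ and a noise level in $(0,\gamma)$ for which, with $\beta^*=\theta$ and for all regularizers $\Omega$,*
$$|\rho_n-\mathrm{early}(\Omega)|\le\gamma,\qquad|\rho_m^{\rm inst}-\mathrm{late}(\Omega)|\le\gamma.$$

The proof is in Section A.1.

### 2.2 Flat and Round Regularizers

Let $q$ be an integer larger than a suitable absolute constant, and put $\delta=q^{-32}$ and $D=q^{10}$. In an orthonormal basis $e_1,\dots,e_d$, write $b_i$ for the coordinates of $b$. When $d>D$, write $b_H$ for the projection onto the first $D$ coordinates, and $b_\perp=b-b_H$.

Call $\Omega$ **flat** in this basis if:

- **(F1)** some minimizer $u$ of $\Omega$ on the unit sphere satisfies $|u-e_1|\le3/q$;
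- **(F2)** $\Omega(b)\ge\Omega(q^{22}e_3)$ whenever $|b|\le2$, $b_1\ge1/q$ and $|b_2|\le q^{-3}$.

Call $\Omega$ **round** in this basis if $\Omega(c)\le\Omega(b)$ whenever
$$|b_\perp|,|c_\perp|\le\delta,\qquad 1/q\le|b_H|\le3,\qquad|c_H|\le|b_H|-q^{-3}.$$

Fix a finite set $\mathcal U$ of orthonormal bases that forms a $\delta$-net of the orthogonal group in operator norm. For $h>0$, let $N_h$ be the norm with unit ball $\{\Omega\le h\}$. Let $h_0=\max_{|b|=1}\Omega(b)$. For $h\ge h_0$ we have $N_h\le|\cdot|$, so $N_h$ is 1-Lipschitz.

**Lemma 2.** *Let $\Omega$ be a regularizer on $\mathbb R^d$.*

*(a) If $d\ge3$ and $N_{h_0}\le q^{-26}|\cdot|$ on a two-dimensional subspace $V$, then $b\mapsto\Omega(8q^2b)$ is flat in some basis of $\mathcal U$.*

*(b) If $d\ge q^{75}$, then for some $s>0$ the function $b\mapsto\Omega(sb)$ is flat or round in some basis of $\mathcal U$.*

*Proof.* (a) Let $s=8q^2$, and let $v$ be a unit vector with $\Omega(v)=h_0$. A hyperplane supporting $\{\Omega\le h_0\}$ at $v$ also supports the Euclidean unit ball. Hence
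$$|\langle v,b\rangle|\le N_{h_0}(b)\quad\text{for all }b.$$
Let $u$ minimize $\Omega(s\,\cdot)$ on the unit sphere, with its sign chosen so that $\langle u,v\rangle\ge0$. Put $f_1=(u+v/q)/|u+v/q|$. Then $|f_1-u|\le2/q$ and $\langle v,f_1\rangle\ge1/(2q)$. Choose a unit vector $f_2\perp f_1$ with $v\in\operatorname{span}(f_1,f_2)$.

Take a unit vector $w\in V$ orthogonal to $f_2$. From $|\langle v,f_1\rangle\langle f_1,w\rangle|=|\langle v,w\rangle|\le q^{-26}$ we get $|\langle f_1,w\rangle|\le2q^{-25}$. So there is a unit vector $f_3\perp f_1,f_2$ within $4q^{-25}$ of $w$. Complete $f_1,f_2,f_3$ to an orthonormal basis, and choose $(e_i)\in\mathcal U$ within $\delta$ of it. Then (F1) holds.

We have $N_{h_0}(e_3)\le6q^{-25}$, so $\Omega(sq^{22}e_3)\le h_0$. Any $b$ as in (F2) satisfies
$$\langle v,b\rangle\ge\tfrac12q^{-2}-q^{-3}-4\delta\ge\tfrac14q^{-2}.$$
Thus $N_{h_0}(sb)\ge2$ and $\Omega(sb)>h_0$. This proves (F2).

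(b) Let $M_h$ be the mean of $N_h$ over the unit sphere. Convexity gives $(h/h')N_h\le N_{h'}\le N_h$ for $h'\ge h$, so $M_h$ is continuous and nonincreasing. It tends to zero because $\Omega$ is finite. Choose levels $h_0<\dots<h_L$, with $L\le1/\delta$, such that consecutive means differ by at most $\delta$ and $M_{h_L}\le\delta$.

We use concentration on the sphere (Vershynin, 2018, Theorem 5.1.4): a 1-Lipschitz function on $S^{d-1}$ deviates from its mean by more than $\delta$ on a set of measure at most $2e^{-c\delta^2d}$, where $c>0$ is absolute. Apply this to each $N_{h_j}$ at each point of a randomly rotated $\delta$-net of $S^{D-1}$ of size at most $(3/\delta)^D$. Since $\delta^2d\ge q^{11}$, a union bound yields a rotation for which all these deviations are at most $\delta$.

Passing to the whole of $S^{D-1}$, then to a basis in $\mathcal U$, and then by monotonicity to all $h\ge h_0$, costs at most $\delta$ each. Therefore
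$$\big|N_h(b)-M_h|b_H|\big|\le4\delta|b_H|+|b_\perp|\qquad(h\ge h_0,\ b\in\mathbb R^d).\tag{3}$$

If $M_{h_0}\le q^{-27}$, part (a) applies. Otherwise let $s=2q^{28}$, and take $b,c$ as in the definition of roundness. The error in (3) is at most $13\delta$ for each of them. Hence $N_{h_0}(b)\ge q^{-28}-13\delta>1/s$, so $h:=\Omega(sb)>h_0$. Now $N_h(b)=1/s$, and (3) gives $M_h\ge1/(6s)$. It follows that
$$N_h(c)\le N_h(b)-M_hq^{-3}+26\delta\le1/s,$$
which means $\Omega(sc)\le\Omega(sb)$. ∎

### 2.3 Defeating Both Shapes

For a flat regularizer, one rare sample forces every useful estimate to pay a large penalty. At that penalty level, fitting noise along $e_3$ is essentially free. For a round regularizer, the rare samples gradually reveal many noise directions that the penalty cannot distinguish from the signal direction.

**Lemma 3.** *Let $3\le d\le q^{76}$ and fix an orthonormal basis. There is a gadget in which every flat regularizer satisfies*
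$$\mathrm{early}(\Omega)=O(q^{-1/2}),\qquad\mathrm{late}(\Omega)\ge1-O(1/q).$$
*If $d>D$, there is a second gadget in which every round regularizer satisfies the same bounds. The implied constants are absolute.*

*Proof.* Let $\kappa=q^{-200}$. Both gadgets have $\theta=e_1$.

| Gadget | $B$ | Rare vectors | $\nu$ | $T$ | $\sigma$ |
|---|---|---|---|---|---|
| Flat | $\operatorname{diag}(1,\kappa,q^{-22},\kappa I_{d-3})$ | $q^5e_2$ | $q^{-3}$ | $q^4$ | $q^{-8}$ |
| Round | $\operatorname{diag}(1,\kappa I_{D-1},\kappa^{-1}I_{d-D})$ | $q^{5/2}e_i$, $2\le i\le D$ | $q^{-5}$ | $q^5$ | $q^{-1}$ |

Call an event *negligible* if its probability is $O(q^{-C})$ for every fixed $C$. By (2), $|b_\lambda|\le\kappa^{-1/2}(\sqrt T+\sigma|\zeta|)$. By Cauchy–Schwarz, a negligible event therefore contributes $O(1/q)$ to the risk. Below we discard such events, using standard Gaussian, binomial and Poisson tail bounds.

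Write $b=b_\lambda$ and $\xi=G(\bar b-\theta)$. Given $G$, we have $\xi\sim\mathcal N(0,\sigma^2G)$, and $g=G(\theta-b)+\xi$. Call $b$ *useful* if $|b-\theta|^2<1-2/q$. A useful $b$ satisfies $|b|\le2$ and $b_1>1/q$. For the late bound, it suffices to show that with probability $1-O(1/q)$ no $b_\lambda$ is useful.

**Flat gadget, early time.** At either time we may assume that the single count satisfies $J\le2q$. Then $\sigma^2\operatorname{tr}G\le3q^{-5}$, so we may also assume $|\xi|\le q^{-2}$.

Normalize $\Omega(u)=1$, so that $\Omega(b)\ge|b|$ when $|b|\ge1$. Take $\lambda=1/q$. The estimate minimizes
$$|b-\theta|_G^2-2\langle\xi,b\rangle+\Omega(b)/q.$$
Comparison with $0$ gives $|b|\le2q$. The event $J\ge1$ has probability at most $q^{-3}$, so it contributes $O(1/q)$.

If $J=0$, then $G\preceq I$, and comparison with $u$ gives
$$(b_1-1)^2-2q^{-2}|b|+\Omega(b)/q\le q^{-1}+11q^{-2}.$$
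Thus $|b|\le1+O(1/q)$ and $b_1\ge1-O(q^{-1/2})$. Hence $|b-\theta|^2=|b|^2-2b_1+1=O(q^{-1/2})$.

**Flat gadget, late time.** We may assume $J\ge1$. Suppose that $b$ is useful. By (2),
$$0\le\langle g,b\rangle\le Tb_1(1-b_1)-q^{10}b_2^2+2|\xi|\le q^4-q^{10}b_2^2.$$
So $|b_2|\le q^{-3}$, and (F2) applies. Using (1) with $c=\pm q^{22}e_3$ gives $q^{22}|g_3|\le\langle g,b\rangle\le q^4$. Since $g_3=\xi_3-q^{-18}b_3$, we obtain $|\xi_3|\le3q^{-18}$. This last event does not depend on $\lambda$. Its probability is $O(1/q)$, because $\xi_3$ is Gaussian with standard deviation $q^{-17}$.

**Round gadget, early time.** At either time we may assume $|\bar b|_G\le q^{38}$. By (2), this gives $|\bar b_\perp|,|b_\perp|\le\delta$ for every $\lambda$.

Index the counts by $2\le i\le D$, and let $Z=\{i:J_i=0\}$. Obtain $c$ from $\bar b$ by setting the coordinates in $Z$ to zero. We may assume that at most $2q^5$ counts are nonzero. Each corresponding coordinate of $\bar b$ has variance at most $q^{-7}$, and $\bar b_1$ has variance $q^{-2}$. So we may assume $|c_H-\theta|\le q^{-1/2}$. We may also assume $|\xi_Z|\le q^{-2}$.

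Let $r=1+2q^{-1/2}$, and normalize $\Omega$ so that its minimum over $\{a:|a_H|=r,\ |a_\perp|\le\delta\}$ is 1. Roundness gives $\Omega(c)\le1$. Convexity gives $\Omega(b)\ge|b_H|/r$ whenever $|b_H|\ge r$. With $\lambda=1/q$, comparison with $c$ yields
$$(b_1-\bar b_1)^2-2q^{-2}|b_H|+\Omega(b)/q\le1/q.$$
Thus $|b|\le1+O(q^{-1/2})$ and $b_1\ge1-O(q^{-1/2})$. Again $|b-\theta|^2=O(q^{-1/2})$.

**Round gadget, late time.** Let $S=\{i:J_i=1\}$. We may assume
$$|S|\ge D/4,\qquad|\xi_S|\ge\tfrac13\sigma\sqrt{TD}=\tfrac13q^{13/2},\qquad|\xi_1|\le T.$$
Suppose that $b$ is useful. Then $|g_1|\le2q^5$ and $|g_H|\ge|\xi_S|-2T\ge\frac14q^{13/2}$. So the unit vector $v=g_H/|g_H|$ has $|v_1|\le8q^{-3/2}$.

By roundness, (1) applies to $c=(|b_H|-q^{-3})v+b_\perp$. It gives $\langle v,b_H\rangle\ge|b_H|-q^{-3}$, and therefore
$$\big|b_H-|b_H|v\big|^2\le4q^{-3}.$$
Hence $b_1\le18q^{-3/2}<1/q$, a contradiction. ∎

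The main theorem follows by combining the three lemmas.

*Proof of Theorem 1.* Let $q=\lfloor d^{1/75}\rfloor$, so that $q^{75}\le d\le q^{76}$. Take both gadgets of Lemma 3 in every basis of $\mathcal U$, and apply Lemma 1 with $\gamma=1/d$. This defines $P$.

Given $\Omega$, Lemma 2(b) provides an $s$ for which $\Omega(s\,\cdot)$ satisfies the bounds of Lemma 3 in one of these gadgets. Replacing $\Omega(s\,\cdot)$ by $\Omega$, while multiplying the ground truth and the noise level by $s$, leaves $\rho_n$ and $\rho_m^{\rm inst}$ unchanged. Finally, $O(q^{-1/2})+\gamma\le d^{-1/200}$ for large $d$. ∎

## 3 A Square-Root Law in Fixed Dimension

In this section, we identify a weak form of monotonicity that holds without distributional assumptions, and show that its exponent cannot be improved.

Consider $\Omega(b)=b^\top\Sigma b$, which is ridge regression after whitening. This is the penalty produced by the nonisotropic reduction of Nakkiran et al. As usual, $\lambda=0$ denotes the ridgeless limit.

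**Theorem 2.** *Let $d\ge2$ and $\Omega(b)=b^\top\Sigma b$. For every $P$, $\beta^*$, $\sigma$ and $m\ge n$,*
$$\rho_m\le\sqrt{d\,\rho_n}.$$

*Proof.* By a change of variables, assume $\Sigma=I$ and $|\beta^*|=1$. Let $S_n\preceq S_m$ be the matrices $X^\top X$ for the first $n$ and $m$ samples. Let $s_i$ be the eigenvalues of $S_n$, and $\beta_i$ the coordinates of $\beta^*$ in its eigenbasis.

If $s_i>0$, the conditional risk of ridge regression in coordinate $i$ is, for some $a\in[0,1]$,
$$(1-a)^2\beta_i^2+\frac{a^2\sigma^2}{s_i}\ \ge\ \frac{\beta_i^2\sigma^2}{\sigma^2+s_i\beta_i^2}\ \ge\ \frac{\beta_i^2\sigma^2}{\sigma^2+s_i}.$$
If $s_i=0$, that risk is $\beta_i^2$. Consequently
$$\rho_n\ge\sigma^2\,\mathbb E\big[\beta^{*\top}(S_n+\sigma^2I)^{-1}\beta^*\big]>0.$$

With $m$ samples, use $\lambda=A\sigma^2$ for some $A\ge1$. The conditional squared bias is at most
$$\lambda\,\beta^{*\top}(S_m+\lambda I)^{-1}\beta^*\le A\sigma^2\,\beta^{*\top}(S_n+\sigma^2I)^{-1}\beta^*.$$
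The variance is at most $d\sigma^2/(4\lambda)$, since $s/(s+\lambda)^2\le1/(4\lambda)$. Thus $\rho_m\le A\rho_n+d/(4A)$.

If $\rho_n\le d/4$, take $A=\sqrt{d/(4\rho_n)}$. Otherwise $\sqrt{d\rho_n}\ge1$, and $\rho_m\le1$ by letting $\lambda\to\infty$. ∎

A penalty using more information about $P$ than its covariance might be expected to do better. The next theorem limits the possible gain.

**Theorem 3.** *Let $d\ge4$, $\alpha>\frac{d-1}{2d-4}$ and $C>0$. There is a mixture $P$ on $\mathbb R^d$ with $\Sigma=I_d$ and the following property. Whenever $\Omega$ is a norm or the square of a norm, there are $\beta^*$, $\sigma$ and $n<m$ with*
$$\rho_m\ge\rho_m^{\rm inst}>C\rho_n^{\alpha}.$$

The proof is in Section A.2. Since $\frac{d-1}{2d-4}\to\frac12$, the largest exponent these penalties can guarantee in all dimensions is exactly $1/2$, even if the constant may depend on $d$.

## 4 Discussion and Conclusion

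Monotonicity of tuned ridge regression for Gaussian data cannot be extended to all covariate distributions by redesigning a symmetric convex penalty. Isotropy, a correct linear model, homoscedastic noise, exact knowledge of the covariate distribution and oracle tuning together still allow almost everything learned to be lost. In fixed dimension a square-root guarantee survives, and whitened ridge regression attains it.

**Open Questions.** First, our regularizer has a fixed shape, and only its strength varies with the sample. We do not treat penalties whose shape depends on $n$, $\sigma$ or the training set, nor asymmetric or nonconvex penalties. Second, we do not know how large a rebound can be forced on every regularizer when the kurtosis is bounded. Third, for norms and squared norms in a fixed dimension $d\ge4$, the best exponent lies between $\frac12$ and $\frac{d-1}{2d-4}$, and its exact value is open.

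## A Appendix

Section A.1 shows how to combine gadgets into one distribution. Section A.2 proves the lower bound in fixed dimension.

### A.1 Concatenation Proof

*Proof of Lemma 1.* Throughout, errors are measured in the Euclidean norm, whether or not the current distribution is isotropic. A *loss* $\ell$ is either $|\hat\beta_{n,\lambda}-\theta|^2$ or $\inf_\lambda|\hat\beta_{n,\lambda}-\theta|^2$. "Uniformly" means uniformly over all losses, and so over all $\Omega$ and $\lambda$.

For mixtures $P$ and $Q$, let $P\oplus_pQ$ be the law of a draw from $P$ with probability $1-p$, and of $p^{-1/2}$ times a draw from $Q$ with probability $p$. It is a mixture with second moment $(1-p)\Sigma_P+\Sigma_Q$.

We need one moment bound. Suppose $Y\in\mathbb R^{n\times d}$ has independent rows drawn from mixtures whose component covariances are at least $\tau^2I$. Then
$$\mathbb E\,\lambda_{\min}(Y^\top Y/n)^{-8}\le C(d,\tau)\qquad(n\ge d+20).\tag{4}$$
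To see this, write $Y=\tau W+Y'$, with $W$ standard Gaussian and independent of $Y'$. The trace of $(Y^\top Y)^{-1}$ is the sum of the inverse squared distances from each column to the span of the others. Given everything except the corresponding column of $W$, each squared distance is $\tau^2$ times a noncentral $\chi^2_{n-d+1}$ variable. This stochastically dominates the central one, which gives (4).

**Step 1: a rare component does not affect a fixed sample size.** Fix $P$, $Q$, $n\ge d+20$, $\theta$ and the noise level. We claim that, as $p\to0$, the value of $\mathbb E\ell$ under $P\oplus_pQ$ converges uniformly to its value under $P$. The argument also allows $Q=\mathcal N(0,\Gamma_p)$ with $\Gamma_p\to\Gamma\succ0$.

Condition on exactly $j$ rows coming from $Q$, an event of probability $O(p^j)$. Let $Y$ be the data matrix before those rows are multiplied by $p^{-1/2}$, and let $\vec\epsilon$ be the noise vector. We have $X^\top X\succeq Y^\top Y$, and $|X\hat\beta|\le|\vec y|$ as in (2). Hence
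$$p|\hat\beta|^2\le U:=\frac{2(|Y\theta|^2+|\vec\epsilon|^2)}{\lambda_{\min}(Y^\top Y)},$$
and $|\hat\beta|^2\le U$ when $j=0$. By (4), $\mathbb EU^2$ is bounded. So the term $j=0$ converges uniformly to the risk under $P$, and the terms $j\ge2$ contribute $O(p)$.

For $j=1$ and any $A>0$,
$$p\,\mathbb E|\hat\beta|^2\le pA^2+\sqrt{\mathbb EU^2\cdot\Pr(|\hat\beta|>A)}.$$
It remains to show that $\Pr(|\hat\beta|>A)\to0$ as $A\to\infty$, uniformly in $p$, $\Omega$ and $\lambda$.

Let $u$ be a unit vector minimizing $\Omega(Au)$. Let $z$ be the row drawn from $Q$, and set $s=\langle z,\theta\rangle/\langle z,u\rangle$. Then $X(su-\theta)=Y(su-\theta)$. If $|\hat\beta|>A\ge|s|$, convexity and evenness give $\Omega(su)\le\Omega(Au)\le\Omega(\hat\beta)$. So $\hat\beta$ fits the data at least as well as $su$, and
$$A<|\hat\beta|\le|\theta|+\frac{\|Y\|(|s|+|\theta|)+2|\vec\epsilon|}{\sqrt{\lambda_{\min}(Y^\top Y)}}.$$
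The density of $\langle z,u\rangle$ is bounded uniformly over unit vectors $u$. Thus both $s$ and the right side are uniformly bounded in probability. This proves the claim.

**Step 2: adding one gadget.** Given a mixture $P$ and a gadget, choose $a$ with $aB\succ\Sigma_P$. For small $p'$, set
$$P'=P\oplus_{p'}\mathcal N\big(0,\ aB-(1-p')\Sigma_P\big).\tag{5}$$
Its second moment is exactly $aB$.

Let $Q_\tau$ be the law of $\sqrt{ak\nu}\,(\pm z_I+\tau\zeta')$, where the sign and $I\in\{1,\dots,k\}$ are uniform and $\zeta'$ is standard Gaussian, all independent. Put $\omega=ak\nu/p$. For $t\in\{1,T\}$, draw $\lceil t\omega/a\rceil$ samples from $P'\oplus_pQ_\tau$, with noise level $\sigma\sqrt\omega$. Define
$$G'=X^\top X/\omega,\qquad r'=X^\top\vec y/\omega.$$
Given $G'$, we have $r'\sim\mathcal N(G'\theta,\sigma^2G')$. Let $p\to0$ and then $\tau\to0$. The law of large numbers and the Poisson limit theorem show that $(G',r')$ converges in law to the gadget's pair $(G,G\bar b)$.

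After rescaling $\lambda$, the estimator minimizes $b^\top G'b-2\langle r',b\rangle+\lambda\Omega(b)$. Let $b',b''$ be the minimizers for two pairs $(G',r')$ and $(G'',r'')$. Monotonicity of the subdifferential gives
$$|b'|\le\frac{|r'|}{\lambda_{\min}(G')},\qquad|b'-b''|\le\frac{|r'-r''|+\|G'-G''\|\,|b''|}{\lambda_{\min}(G')}.$$
So the losses form a locally equicontinuous family of functions of $(G',r')$, with common envelope $2|\theta|^2+2|r'|^2/\lambda_{\min}(G')^2$.

For fixed $\tau$, this envelope is bounded in $L^2$ as $p\to0$, by (4) and the bounded moments of $r'$. In the limit $p\to0$ the Gram matrix is at least $B$, so the envelope is also bounded in $L^2$ as $\tau\to0$. Hence $\mathbb E\ell$ converges uniformly to its value in the gadget. In other words, for small $\tau$ and all sufficiently small $p$, the gadget is reproduced to any prescribed accuracy.

**Step 3: induction.** Start from $\mathcal N(0,I)$ and apply Step 2 once for each gadget. By Step 1, each new $p'$ and $p$ can be chosen so small that all earlier gadgets are still reproduced with error strictly below $\gamma$.

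Finally, apply (5) with $B=I$, with $a$ large and then $p'$ small. Divide the covariates and all noise levels by $\sqrt a$, which only rescales $\lambda$. The resulting mixture has $\Sigma=I$, and all noise levels are below $\gamma$. ∎

### A.2 Fixed-Dimension Proof

The gadget below uses $d-2$ rare vectors that are harmless until all of them have been observed. This makes the harmful event very unlikely at the early time.

*Proof of Theorem 3.* Let $\mathcal S$ be the set of seminorms on $\mathbb R^d$ whose maximum on the unit sphere is 1. It is compact under uniform convergence on the sphere, and every norm is a multiple of a member of $\mathcal S$.

For each $N\in\mathcal S$ we will find a neighborhood of $N$, finitely many gadgets, and positive numbers $\varepsilon,\varepsilon'$ with $\varepsilon'>C\varepsilon^\alpha$, such that the following holds. For each norm $N'$ in the neighborhood and each $\Omega\in\{N',N'^2\}$, one of the gadgets has $\mathrm{early}(\Omega)\le\varepsilon$ and $\mathrm{late}(\Omega)\ge\varepsilon'$. A finite subcover and Lemma 1, with $\gamma$ small, then prove the theorem.

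**Case (1): $\dim\ker N\ge2$.** For large $q$, Lemma 2(a) applies whenever $N'$ is within $q^{-26}$ of $N$. Rescaling the argument of $\Omega$ only multiplies it by a constant. The flat gadgets of Lemma 3, over the bases of $\mathcal U$, therefore suffice.

**Case (2): $\dim\ker N\le1$.** Choose a hyperplane $L$, with unit normal $e_0$, on which $N$ is a norm. Let $K=\{b\in L:N(b)\le1\}$, and let $\eta>0$ be small. Constants below depend only on $N$ and $d$.

*Geometry.* Let $u_0$ be a point of the relative boundary of $K$ nearest the origin, and put $x_0=u_0/|u_0|^2$. Then $\max_K\langle x_0,\cdot\rangle=1$. The support function of $K$ is differentiable almost everywhere. So there is $x\in L$ with $|x-x_0|\le\eta^2$ such that $\max_K\langle x,\cdot\rangle=1$ is attained at a unique point $\theta$.

The sphere of radius $|u_0|$ in $L$ lies in $K$. Take two of its points at distance $2\eta$ from each other, placed symmetrically near $u_0$. Both satisfy $\langle x,\cdot\rangle\ge1-A\eta^2$ for a constant $A>0$. One of them, $c_0$, is at distance at least $\eta$ from $\theta$. Put $w=(1-A\eta^2)c_0-\theta$. Then
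$$N(\theta+w)\le1-A\eta^2,\qquad|\langle x,w\rangle|\le2A\eta^2,\qquad|w|\ge\eta/2.\tag{6}$$
The unit vector $\hat w=w/|w|$ has $\langle x,\hat w\rangle=O(\eta)$, while $\langle x,\theta\rangle=1$. So the angle between the lines spanned by $\theta$ and $w$ is bounded below. Let $H=\operatorname{span}(\theta,w)$.

*The gadget.* Let $k=d-2$. Take an orthonormal basis $a_1,\dots,a_{k-1}$ of $L\cap H^\perp$, and a unit vector $v\in H$ orthogonal to $w$. For $\kappa>0$, put $a_k=a_1+\dots+a_{k-1}+\kappa v$. Use ground truth $\theta$ and
$$z_i=a_i/\kappa^2,\qquad B=xx^\top+\kappa^{-4}e_0e_0^\top+\kappa I,$$
$$T=\eta^{-4/(k+1)},\qquad\nu=1/T,\qquad\sigma^2=T\eta^4=T^{-k}.$$
We show that for fixed small $\eta$, as $\kappa\to0$ and $N'\to N$ jointly,
$$\limsup\ \mathrm{early}(\Omega)=O\big(\eta^{4k/(k+1)}\big),\qquad\liminf\ \mathrm{late}(\Omega)\ge c\,\eta^2\tag{7}$$
for a constant $c>0$. The hypothesis on $\alpha$ says that $4k\alpha/(k+1)>2$. So (7) completes this case, on choosing $\eta$ small, and then $\kappa$ and the neighborhood small.

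*Early time.* Take $\lambda=\sigma^2$ and write $b=b_\lambda$. Comparison with $\theta$ gives
$$|b-\bar b|_G^2+\sigma^2\Omega(b)\le\sigma^2(|\zeta|^2+2),\qquad\text{so}\qquad|b-\theta|_G\le2\sigma\sqrt{|\zeta|^2+2}.\tag{8}$$
The norms $N'+|\langle e_0,\cdot\rangle|$ are uniformly equivalent to the Euclidean norm. Hence $|b|=O(1+|\zeta|^2)$, whatever the counts. The event that all $k$ counts are positive has probability at most $T^{-k}$, so it contributes $O(\sigma^2)$.

Now fix $\zeta$ and counts of which at least one is zero. Let $b_\infty$ be a limit point of $b$, and put $\Delta=\langle x,b_\infty\rangle\theta-b_\infty$. Then $\Delta\perp x$. By (8), $\Delta$ is also orthogonal to $e_0$ and to the limits of those $a_i$ with $J_i\ge1$. All these vectors are linearly independent, because at most $k-1$ of the $a_i$ occur and $x\in L\setminus H^\perp$.

There are therefore vectors $\Delta_\kappa\to\Delta$ exactly orthogonal to $x$, $e_0$ and the observed $a_i$. They satisfy $|\Delta_\kappa|_G^2=\kappa|\Delta_\kappa|^2\to0$. Since $|b-\bar b|_G$ is bounded, comparing $b$ with $b+\Delta_\kappa$ and passing to the limit gives
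$$N(b_\infty)\le N(b_\infty+\Delta)=|\langle x,b_\infty\rangle|.$$
As $b_\infty\in L$, uniqueness of $\theta$ forces $b_\infty=\langle x,b_\infty\rangle\theta$. By (8), $|b_\infty-\theta|\le2\sigma|\theta|\sqrt{|\zeta|^2+2}$. The reverse Fatou lemma now gives the first bound in (7).

*Late time.* Condition on all counts being 1, which has probability $e^{-k}$. Then $G$ is at least $\kappa^{-4}$ times the projection onto $H^\perp$, and $|\theta|_G=O(1/\kappa)$ for small $\kappa$. By (2),
$$\sup_\lambda\operatorname{dist}(b_\lambda,H)\le O(\kappa)+\kappa^2\sigma|\zeta|.$$
This is $O(\kappa)$ on the event $|\zeta|\le1/\kappa$, whose probability tends to 1.

Let $\mu$ be the smallest eigenvalue of $G$, with unit eigenvector $\tilde w$. Since $\hat w$ is orthogonal to $e_0$ and all the $a_i$,
$$\mu\le T\big(\langle x,\hat w\rangle^2+\kappa\big)=O(T\eta^2)$$
for small $\kappa$. It follows that $\langle e_0,\tilde w\rangle$ and all $\langle a_i,\tilde w\rangle$ are $O(\kappa^2)$, and hence $\langle v,\tilde w\rangle=O(\kappa)$. With a suitable sign, $\tilde w\to\hat w$.

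The centered Gaussian variable $\langle\tilde w,\bar b-\theta\rangle$ has variance $\sigma^2/\mu$, which is at least a constant times $\eta^2$. So it exceeds $\eta$ with probability bounded below. Assume that this happens and that $|\zeta|\le1/\kappa$. Suppose some $b=b_\lambda$ satisfies $|b-\theta|\le c'\eta$, where $c'<1$ is a small constant. Then
$$\langle g,\tilde w\rangle=\mu\langle\tilde w,\bar b-b\rangle>0.$$

Write the projection of $b$ onto $H$ as $s(\theta+rw)$. By the angle bound and $|w|\ge\eta/2$, a small enough $c'$ ensures $s\in[\frac12,2]$ and $|r|\le\frac14$. By (6),
$$N\big(s(\theta+rw)\big)\ge s\langle x,\theta+rw\rangle\ge s\big(1-\tfrac12A\eta^2\big),\qquad N\big(s(\theta+w)\big)\le s(1-A\eta^2).$$
The gap is at least $A\eta^2/4$, independently of $\kappa$ and $N'$. So for $\kappa$ small and $N'$ close to $N$,
$$N'\big(b+s(1-r)|w|\,\tilde w\big)<N'(b).$$
Now (1) gives $\langle g,\tilde w\rangle\le0$, a contradiction. Thus $\inf_\lambda|b_\lambda-\theta|\ge c'\eta$ with probability bounded below. This is the second bound in (7). ∎
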